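\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathscr{F}_k}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Emax}{E_{\mathrm{max}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

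\title{Large Average Subtensor Problem at Linear Size:\\ Gaussian Fluctuations and Disorder Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M^*$ be the largest average of a $k\times\cdots\times k$ subtensor of an order-$p$ tensor of side $N$ with i.i.d.\ standard normal entries. For $k=\Theta(N)$ and large $p$, Hegade K.~R.\ and K{\i}z{\i}lda\u{g} located $M^*$ within a factor $1-\epsilon$ of an explicit value $\Emax$. Recent work on non-convex spin glasses yields its leading order for every $p$.

We determine the limiting distribution of $M^*$ in this regime. For every $p\ge2$, including the submatrix case, and $k/N\to\alpha\in(0,1)$, we prove that $N^{p/2}(M^*-\E M^*)$ converges in total variation to a normal law. Its variance is an explicit functional of the probability that an index is selected, given the sum of its slice. The main step is a quantitative disorder chaos theorem for the optimal subtensor, whose proof uses no formula for the free energy. For large $p$, we show that the limit of $M^*/\Emax$ is $1-e^{-\Theta(p)}$ and that the limiting variance is exponentially close to one.
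\end{abstract}

\tableofcontents

\section{Introduction}
Let $\A\in(\R^N)^{\otimes p}$ have i.i.d.\ $\cN(0,1)$ entries, and let $\F$ be the set of $p$-tuples $\I=(I_1,\dots,I_p)$ of $k$-element subsets of $[N]$. The \emph{ground-state value} of the large average subtensor problem is
\[
M^*:=\max_{\I\in\F}\frac1{k^p}\sum_{i_1\in I_1,\dots,i_p\in I_p}A_{i_1,\dots,i_p}.
\]
For $p=2$, the law of $M^*$ is the null distribution against which the significance of a bicluster is judged. Bhamidi, Dey and Nobel~\cite{BDN} proved that this law is asymptotically Gumbel when $k=O(\log N/\log\log N)$, and they asked what happens when $k$ is proportional to $N$. Hegade K.~R.\ and K{\i}z{\i}lda\u{g}~\cite[Theorem~3.1]{HK} gave a first-order answer for tensors of large order. For each $\epsilon>0$ and all large $p$, they showed that with high probability
\begin{equation}\label{eq:HK}
(1-\epsilon)\Emax\le M^*\le\Emax,\qquad\text{where}\qquad \Emax:=\sqrt{\frac{2p}{k^p}\log\binom Nk}.
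\end{equation}
When $k=\Theta(N)$, the window in~\eqref{eq:HK} is of order $\sqrt N$ standard deviations wide, and matrices are not covered. This leaves the following question.
\begin{center}
\emph{What is the limiting distribution of $M^*$ when $k=\Theta(N)$ and $p\ge2$ is arbitrary?}
\end{center}
We show that it is Gaussian, for every order $p$ and every limiting ratio $k/N$ in $(0,1)$.

\subsection{Connections to Non-Convex Spin Glasses}
For $\I\in\F$, define the unit vectors $u_s(\I)=\boldsymbol 1_{I_s}/\sqrt k$ and $v(\I)=u_1(\I)\otimes\cdots\otimes u_p(\I)$. Set
\[
\Phi_\I:=\ip{\A}{v(\I)},\qquad Y:=\max_{\I\in\F}\Phi_\I=k^{p/2}M^*.
\]
Then $\E[\Phi_\I\Phi_{\I'}]=r_1\cdots r_p$, where $r_s=|I_s\cap I_s'|/k$. Thus $Y$ is the ground-state energy of a spin glass with $p$ species whose covariance is not a convex function of the overlaps.

For mixed even $p$-spin models with one species and an external field, Gaussian fluctuations are known for the free energy~\cite{CDP} and for the ground state~\cite{CS,CHL}. They are deduced from \emph{disorder chaos}: the overlap between two systems with correlated disorder concentrates. In those works chaos rests on the Parisi formula and on interpolation bounds for two coupled systems, which require convexity. We therefore need a different proof of chaos.

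\subsection{Linear Regime: Prior Work}
Replica predictions for submatrices of linear size appear in~\cite{EKPZ}, and Stojnic~\cite{Sto} obtained upper bounds on the leading order. The free energy of non-convex multi-species models was recently identified for centered Ising spins~\cite{CIM}, for Ising spins in external fields~\cite{BM}, and for general spins with a prescribed empirical measure~\cite{BCHIM}. The last of these results implies that $M^*/\Emax$ converges for each $p$; see Lemma~\ref{lem:limit}. All of these statements concern the leading order. To our knowledge, no limit law for $M^*$ was known at linear size for any $p\ge2$. For algorithmic results at smaller $k$, see~\cite{GL,HK}.

\section{Overview of Our Results}
Our limit theorems hold under the following assumption.
\begin{assumption}\label{asm}
The order $p\ge2$ is fixed, $N\to\infty$, and $\alpha_N:=k/N\to\alpha\in(0,1)$.
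\end{assumption}

\paragraph{Ground-State Fluctuations} The main result replaces the window in~\eqref{eq:HK} by a limit law.
\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
For every $p\ge2$ and $\alpha\in(0,1)$, the variable $N^{p/2}(M^*-\E M^*)$ converges in total variation to $\cN(0,V)$, where $V=V(p,\alpha)\ge1$.
\end{theorem}
In the setting of~\eqref{eq:HK}, we also determine the constants up to exponentially small errors.
\begin{theorem}[Informal, see Theorem~\ref{thm:largep}]
As $p\to\infty$, the limit of $M^*/\Emax$ is $1-e^{-\Theta(p)}$, and $V\le1+e^{-\Omega(p)}$.
\end{theorem}

\paragraph{Disorder Chaos} The limit law comes from a property of the maximizer.
\begin{theorem}[Informal, see Theorems~\ref{thm:chaos} and~\ref{thm:overlap}]
The optimal subtensors of two tensors with correlation $t<1$ share an asymptotically deterministic fraction of their indices. A fixed-point equation determines this fraction.
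\end{theorem}

\paragraph{Comparison with Earlier Methods}
We pass from chaos to a central limit theorem by Stein's method, as in Chen, Dey and Panchenko~\cite{CDP}, who build on Chatterjee~\cite{Cha}. We also use that the disorder is log-concave given the maximizer, and that a transitive symmetry removes this conditioning. At positive temperature this observation is central to~\cite{BM,BCHIM}, where it is credited to a recent quantitative proof of the Parisi formula. Eldan~\cite{Eld} had earlier used log-concavity of conditioned disorder to study chaos. Expansions indexed by graphs are classical~\cite{Jan94}, and so is the use of a Burgers equation when an overlap concentrates~\cite{Gue}. The new step is to apply log-concavity to each connected term in the Hermite expansion of the maximizer. This gives a factorization (Proposition~\ref{prop:fact}) from which chaos follows.

Chaos and asymptotic normality are proved using classical Gaussian tools only. We invoke~\cite{BCHIM} once, to show that the constants converge.

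\paragraph{Notation}
The almost surely unique maximizer is $\I^*=\I^*(\A)=(I_1^*,\dots,I_p^*)$. The mean of all entries of $\A$ is $\bar A$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. Throughout, $Z\sim\cN(0,1)$, $\mathrm{He}_j$ is the $j$th monic Hermite polynomial, and $h(y)=-y\log y-(1-y)\log(1-y)$. The coefficient of $y^n$ in a power series $F$ is $[y^n]F$.

\section{Ground-State Fluctuations}
To describe the variance, consider the normalized slice sums
\[
x^s_i:=N^{-(p-1)/2}\sum_{e\in[N]^p:\,e_s=i}(A_e-\bar A),\qquad \x:=(x_i^s)_{s\le p,\,i\le N}.
\]
Given $\x$, the chance that an index is selected depends asymptotically on its own slice sum only.

\begin{proposition}\label{prop:profile}
Under Assumption~\ref{asm}, there is a nondecreasing function $\pi:\R\to[0,1]$, depending only on $(p,\alpha)$, such that $\E\pi(Z)=\alpha$ and
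\[
\frac1N\sum_{i\le N}\E\Bigl|\P[i\in I_1^*\mid\x]-\pi(x_i^1)\Bigr|\to0.
\]
\end{proposition}

We call $\pi$ the \emph{selection profile}. It is characterized in~\eqref{eq:derivative} as a derivative of the limiting ground-state energy. Define $\Gamma$, and then the formal power series $w$, by
\begin{equation}\label{eq:w}
\Gamma(y):=\sum_{j\ge0}\frac{\E[\pi(Z)\mathrm{He}_j(Z)]^2}{\alpha^2\,j!}\,y^j,\qquad w(t)=\Gamma\bigl(t\,w(t)^{p-1}\bigr).
\end{equation}
The second equation determines the coefficients of $w$ recursively. They are nonnegative, and $w(0)=\Gamma(0)=1$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm}, the series $w(t)$ converges for $|t|<1$, we have $N^p\Var(M^*)\to V$, and
\[
N^{p/2}\bigl(M^*-\E M^*\bigr)\longrightarrow\cN(0,V)\quad\text{in total variation},
\]
where
\begin{equation}\label{eq:V}
V=\int_0^1w(t)^p\,dt=\sum_{n\ge0}\frac{p\,[y^n]\Gamma(y)^{p+n(p-1)}}{(n+1)(p+n(p-1))}\in[1,\alpha^{-p}].
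\end{equation}
Moreover, $\E M^*/\Emax$ converges to a constant $\rho=\rho(p,\alpha)\le\sqrt{1-\alpha^p}$.
\end{theorem}

The existence of $\rho$ is a consequence of~\cite{BCHIM}, and we do not claim it as new. The normal approximation also holds at finite $N$.

\begin{theorem}\label{thm:rate}
For each $p\ge2$ there is a constant $C$ such that, for all $N\ge3$ and $1\le k\le N$,
\[
d_{\rm TV}\left(\frac{M^*-\E M^*}{\sqrt{\Var(M^*)}},\,Z\right)\le C\Bigl(\frac Nk\Bigr)^p\,\frac{\log\log N}{\log N}.
\]
\end{theorem}

Together with Theorem~\ref{thm:main}, the next result implies~\eqref{eq:HK} under Assumption~\ref{asm}, with $\epsilon$ exponentially small in $p$.

\begin{theorem}\label{thm:largep}
For each $\alpha\in(0,1)$ there is $c>0$ such that, for all large $p$,
\[
\tfrac12\alpha^p\le1-\rho\le e^{-cp}\qquad\text{and}\qquad 1\le V\le1+e^{-cp}.
\]
\end{theorem}

\begin{remark}
The variables $M^*-\bar A$ and $\bar A$ are independent, and $\Var(\bar A)=N^{-p}$. So for large $p$, the overall mean $\bar A$ accounts for all but an exponentially small share of the variance of $M^*$.
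\end{remark}

For $p\ge5$, the limit law does not depend on the distribution of the entries.

\begin{corollary}\label{cor:univ}
Suppose Assumption~\ref{asm} holds with $p\ge5$. Let the entries be i.i.d.\ from a fixed law with mean zero, variance one and a finite third absolute moment. Then $N^{p/2}(M^*-\E M^*)$ converges in distribution to $\cN(0,V)$, with $V$ as in~\eqref{eq:V}.
\end{corollary}

\subsection{Proof Overview for Theorem~\ref{thm:main}}
\paragraph{From Symmetry to Chaos} Each event $\{\I^*=\I\}$ is a convex cone, and permutations of the indices act transitively on these cones. Hence every invariant statistic of $(\A,\I^*)$ with a small gradient in $\A$ concentrates. The Hermite expansion of $\boldsymbol 1_{I_s^*}$ is indexed by rooted hypergraphs, and the connected ones give statistics of this kind. It follows that the Hermite coefficients of $\boldsymbol 1_{I_s^*}\otimes\boldsymbol 1_{I_s^*}$ approximately factor. This yields chaos, and Stein's method then gives Theorem~\ref{thm:rate}.

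\paragraph{Identifying the Variance} We give two tensors correlation $t$, and give their slice sums an extra correlation $\theta$. By chaos, their mean overlap solves a Burgers equation in $(t,\theta)$ in the limit. Proposition~\ref{prop:profile} supplies the data at $t=0$, and solving the equation gives~\eqref{eq:w}.

\section{Disorder Chaos}
\begin{definition}
Let $\Theta$ be a symmetric operator on $(\R^N)^{\otimes p}$ with $\|\Theta\|_{\rm op}<1$. Two standard Gaussian tensors $\A,\A'$ are \emph{$\Theta$-correlated} if they are jointly Gaussian with cross-covariance $\Theta$. They are \emph{$t$-correlated} if $\Theta=t\,\Id$. Their \emph{overlaps} are $r_s:=|I_s^*(\A)\cap I_s^*(\A')|/k$ for $s\le p$.
\end{definition}

\begin{theorem}\label{thm:chaos}
For each $p\ge2$ there are $C,c>0$ such that the following holds. Let $N\ge3$ and $1\le k\le N$, and let $\A,\A'$ be $\Theta$-correlated. Then for every $s\le p$,
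\[
\Var(r_s)\le CN^{-1/8}+2\|\Theta\|_{\rm op}^{\,c\log N/\log\log N}.
\]
\end{theorem}

\begin{theorem}\label{thm:overlap}
Under Assumption~\ref{asm}, let $\A,\A'$ be $t$-correlated with $t\in[0,1)$ fixed. Then $r_s\to\alpha w(t)$ in $L^2$ for every $s\le p$.
\end{theorem}

Equation~\eqref{eq:w} thus plays the role of the fixed-point equation for the cross overlap in one-species models~\cite{CDP,CHL}, with the selection profile in place of the solution of the Parisi PDE.

\section{Open Questions and Future Work}
\paragraph{Centering and Rate} Theorem~\ref{thm:main} centers $M^*$ at its exact mean. We do not know whether $\rho(p,\alpha_N)\Emax$ may be used instead. We also expect the rate in Theorem~\ref{thm:rate} to be polynomial in $N$ at linear size.

\paragraph{Other Entry Distributions} Our replacement argument does not reach $p\in\{2,3,4\}$. Extending Corollary~\ref{cor:univ} to matrices would be useful for biclustering.

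\section{Proofs}
After collecting some tools, we derive the limit theorems from Theorem~\ref{thm:chaos} and Proposition~\ref{prop:profile}. These two results are then proved in Sections~\ref{sec:chaos}--\ref{sec:profile}.

\subsection{Auxiliary Results}
\paragraph{Tensors} The tensors below have finitely many \emph{slots}. A \emph{root slot} is indexed by $[N]$, and an \emph{entry slot} is indexed by $[N]^p$. For a set $B$ of slots, view $f$ as a matrix with rows indexed by the slots in $B$ and columns by the other slots. Let $\|f\|_B$ be its spectral norm. A contraction is a matrix product, so contracting the slots $B$ of $f$ against slots of $f'$ gives a tensor of norm at most
\begin{equation}\label{eq:contract}
\|f\|_B\,\|f'\|\le\|f\|\,\|f'\|.
\end{equation}

\paragraph{Wick Calculus} Let $W_d$ be the tensor with $d$ entry slots whose value at $(e_1,\dots,e_d)$ is $\prod_e\mathrm{He}_{n_e}(A_e)$, where $n_e$ is the multiplicity of $e$ in the list. Let $\W(f)$ be the contraction of $W_d$ with $d$ designated entry slots of $f$. We call these slots \emph{integrated} and the others \emph{free}. The following facts are standard~\cite{Jan97,NP}.
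\begin{itemize}
\item[(W1)] $\E\|\W(f)\|^2\le d!\,\|f\|^2$, and $\E\W(f)=0$ if $d\ge1$.
\item[(W2)] $\W(f)\otimes\W(f')=\sum_M\W(f\otimes_Mf')$. The sum is over partial matchings $M$ between the integrated slots of $f$ and of $f'$, and $\otimes_M$ contracts the matched pairs.
\item[(W3)] The gradient of $\W(f)$ in $\A$ is the sum of the $d$ tensors obtained by making one integrated slot free.
\item[(W4)] Let $F(\A)$ be square integrable and vector valued, and put $F_d=\E[F\otimes W_d]$. Then $\sum_d\|F_d\|^2/d!=\E\|F\|^2$, and for $\Theta$-correlated tensors
\[
\E\ip{F(\A)}{F(\A')}=\sum_{d\ge0}\frac1{d!}\ip{F_d}{\Theta^{\otimes d}F_d}.
\]
\item[(W5)] For real Lipschitz $F,G$, the derivative of $\E[F(\A)G(\A')]$ in $\Theta$ along a symmetric direction $\dot\Theta$ is $\E\ip{\nabla F(\A)}{\dot\Theta\nabla G(\A')}$. In particular, with $\E_t$ referring to a $t$-correlated pair,
\[
\operatorname{Cov}(F(\A),G(\A))=\int_0^1\E_t\ip{\nabla F(\A)}{\nabla G(\A')}\,dt.
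\]
\end{itemize}
The function $Y$ is $1$-Lipschitz, and $\nabla Y=v(\I^*)$ almost everywhere.

\paragraph{Symmetry} The group $\mathfrak G=(S_N)^p$ acts on tensors and on $\F$, with the $s$th factor permuting the indices of mode $s$. We have $\I^*(g\A)=g\I^*(\A)$ for $g\in\mathfrak G$.

\begin{lemma}\label{lem:sym}
The maximizer $\I^*$ is uniform on $\F$. Let $\Psi(\A,\I)$ be polynomial or Lipschitz in $\A$, with $\Psi(g\A,g\I)=\Psi(\A,\I)$ for all $g\in\mathfrak G$. Then $\Psi^*:=\Psi(\A,\I^*)$ satisfies
\[
\Var(\Psi^*)\le\E\|(\nabla_{\A}\Psi)(\A,\I^*)\|^2.
\]
If $\Psi$ is $\kappa$-Lipschitz in $\A$, then $\P[\Psi^*>\E\Psi^*+\delta\mid\I^*=\I]\le e^{-\delta^2/(2\kappa^2)}$ for all $\I$ and $\delta>0$.
\end{lemma}
\begin{proof}
Since $\mathfrak G$ is transitive on $\F$ and preserves the law of $\A$, the maximizer is uniform and $\Psi^*$ is independent of $\I^*$. Given $\I^*=\I$, the tensor $\A$ is a standard Gaussian conditioned on the convex cone $\{\Phi_\I\ge\Phi_{\I'}\text{ for all }\I'\}$. Such a measure is a $1$-Lipschitz image of the standard Gaussian measure~\cite{Caf}; see also~\cite{BL}. It therefore satisfies the Gaussian Poincar\'e and concentration inequalities. Apply them to $\Psi(\cdot,\I)$, whose conditional mean is $\E\Psi^*$.
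\end{proof}

\paragraph{Orthogonal Decomposition} Let $J$ be the orthogonal projection of $\R^N$ onto the constant vectors. For $S\subset[p]$, let $P_S$ act as $\Id-J$ on the modes in $S$ and as $J$ on the other modes. These projections are mutually orthogonal and sum to the identity. Hence $\Phi_\I$ is the sum of the independent fields $\Phi^S_\I=\ip{P_S\A}{v(\I)}$. For $\I,\I'$ with overlaps $r_s$,
\begin{equation}\label{eq:PS}
\ip{v(\I)}{P_Sv(\I')}=\alpha_N^{p-|S|}\prod_{s\in S}(r_s-\alpha_N),
\qquad
\Phi_\I^{\{s\}}=\frac{\alpha_N^{(p-2)/2}}{\sqrt N}\sum_{i\in I_s}x_i^s.
\end{equation}
The field $\Phi^\varnothing_\I=k^{p/2}\bar A$ does not depend on $\I$. Put $P=\sum_sP_{\{s\}}$. Then $P\A$ and $\x$ determine each other.

\subsection{Proof of Theorem~\ref{thm:rate}}
Let $\lambda=r_1\cdots r_p=\ip{\nabla Y(\A)}{\nabla Y(\A')}$. For $t\in[0,1)$, every term of (W4) with $F=v(\I^*)$ is nonnegative. The term $d=0$ equals $\alpha_N^p$, because $\I^*$ is uniform. So (W5) gives
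\begin{equation}\label{eq:varY}
\Var(Y)=\int_0^1\E_t\lambda\,dt\in[\alpha_N^p,1].
\end{equation}
Set $X=(Y-\E Y)/\sqrt{\Var(Y)}$, and let $\chi$ be a $C^1$ function with $|\chi'|\le2$. By (W5) and~\eqref{eq:varY},
\[
\E[X\chi(X)-\chi'(X)]=\frac1{\Var(Y)}\int_0^1\E_t\bigl[\chi'(X)(\lambda-\E_t\lambda)\bigr]\,dt.
\]
By Stein's lemma~\cite[Chapter~3]{NP}, $d_{\rm TV}(X,Z)$ is at most the supremum of the left side over such $\chi$. As $r_s\in[0,1]$, we have $|\lambda-\prod_s\E r_s|\le\sum_s|r_s-\E r_s|$. Therefore
\[
d_{\rm TV}(X,Z)\le\frac2{\alpha_N^p}\sum_{s\le p}\int_0^1\sqrt{\Var_t(r_s)}\,dt.
\]
By Theorem~\ref{thm:chaos}, each integral is $O(N^{-1/16}+\log\log N/\log N)$. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:overlap}}
For $|t|+|\theta|<1$, take $\Theta=t\,\Id+\theta P$ and define
\[
w_N(t,\theta)=\frac{\E r_s}{\alpha_N},\qquad \psi_N(t,\theta)=\frac{\E[r_1\cdots r_p]}{\alpha_N^p}.
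\]
The first quantity does not depend on $s$, by the symmetry between the modes. By (W4), both extend to holomorphic functions on $\Omega=\{(t,\theta)\in\mathbb C^2:|t|+|\theta|<1\}$ that are bounded by $\alpha_N^{-p}$.

\paragraph{An Exact Identity} By (W5) and~\eqref{eq:PS},
\[
\partial_t\E[Y(\A)Y(\A')]=\alpha_N^p\psi_N,\qquad \partial_\theta\E[Y(\A)Y(\A')]=p\,\alpha_N^p(w_N-1).
\]
Equating the mixed derivatives gives
\begin{equation}\label{eq:mixed}
\partial_\theta\psi_N=p\,\partial_tw_N.
\end{equation}

\paragraph{Initial Data} Let $t=0$, and let $\x'$ be the slice sums of $\A'$. Then $(\Id-P)\A$, $(\Id-P)\A'$ and $(\x,\x')$ are independent, so
\[
w_N(0,\theta)=\frac1{\alpha_N^2N}\sum_{i\le N}\E\Bigl[\P[i\in I_1^*(\A)\mid\x]\;\P[i\in I_1^*(\A')\mid\x']\Bigr].
\]
Corresponding coordinates of $\x$ and $\x'$ are Gaussian with variance $1-1/N$ and correlation $\theta$. The profile $\pi$ is bounded and continuous almost everywhere. Proposition~\ref{prop:profile} therefore gives
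\begin{equation}\label{eq:init}
w_N(0,\theta)\to\alpha^{-2}\,\E[\pi(Z)\pi(Z')]=\Gamma(\theta),
\end{equation}
where $Z,Z'$ are standard normal with correlation $\theta$.

\paragraph{Passing to the Limit} By Montel's theorem, every subsequence of $(w_N,\psi_N)$ has a further subsequence that converges locally uniformly on $\Omega$. Call the limit $(\bar w,\bar\psi)$. Theorem~\ref{thm:chaos} gives $\bar\psi=\bar w^p$ at the real points of $\Omega$, and hence on all of $\Omega$. By~\eqref{eq:mixed} and~\eqref{eq:init},
\begin{equation}\label{eq:burgers}
\partial_t\bar w=\bar w^{p-1}\partial_\theta\bar w,\qquad \bar w(0,\theta)=\Gamma(\theta).
\end{equation}
In an expansion in powers of $t$, equation~\eqref{eq:burgers} determines each coefficient from the preceding ones. So it has at most one holomorphic solution near the origin, and the whole sequence converges on $\Omega$.

By the implicit function theorem, the equation $\tilde w=\Gamma(\theta+t\tilde w^{p-1})$ has a holomorphic solution near the origin with $\tilde w(0,0)=1$. Differentiation shows that $\tilde w$ solves~\eqref{eq:burgers}, so $\tilde w=\bar w$ there. Thus the series $w$ in~\eqref{eq:w} is the Taylor series of $\bar w(\cdot,0)$, and it converges for $|t|<1$. Combined with Theorem~\ref{thm:chaos}, this proves Theorem~\ref{thm:overlap}.

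By~\eqref{eq:varY} and bounded convergence,
\[
N^p\Var(M^*)=\int_0^1\psi_N(t,0)\,dt\to\int_0^1w(t)^p\,dt\in[1,\alpha^{-p}].
\]
The limit law now follows from Theorem~\ref{thm:rate}. Next, $y=tw^{p-1}$ solves $y=t\Gamma(y)^{p-1}$, and $w^p=\Gamma(y)^p$. Lagrange inversion gives
\[
[t^n]w^p=\frac p{p+n(p-1)}\,[y^n]\Gamma(y)^{p+n(p-1)},
\]
and integrating term by term gives the series in~\eqref{eq:V}.

Finally, $k^{p/2}\Emax=\sqrt{2\log|\F|}\sim\sqrt{2ph(\alpha)N}$, so $\rho$ exists by Lemma~\ref{lem:limit} below with $\epsilon=0$. The variables $\Phi_\I-\Phi_\I^\varnothing$ have variance $1-\alpha_N^p$. Hence $\E Y\le\sqrt{2(1-\alpha_N^p)\log|\F|}$, which gives $\rho\le\sqrt{1-\alpha^p}$. \qed

\subsection{Proof of Theorem~\ref{thm:chaos}}\label{sec:chaos}
Fix $s$, and write $u=u_s(\I^*)$, so that $r_s=\ip{u(\A)}{u(\A')}$. Define
\[
T_d=\E[u\otimes W_d],\qquad U_d=\E[u\otimes u\otimes W_d].
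\]
Both have norm at most $\sqrt{d!}$ by (W4). The slots of $T_d$ are a root $a$ and the entry slots $[d]$, and $U_d$ has a second root $b$. For $S\subset[d]$, let $T_S^a$ be the tensor $T_{|S|}$ placed on the slots $\{a\}\cup S$, and define $T^b_S$ in the same way.

Here and in the next section, $K_d$ denotes a quantity of the form $(d+2)^{C(d+2)}$, where $C$ depends only on $p$ and may change between occurrences.

\begin{proposition}\label{prop:fact}
For all $d\ge0$, the following hold.
\begin{itemize}
\item[(a)] $\|T_d\|_B\le K_dN^{-1/4}$ for every nonempty proper subset $B$ of $\{a\}\cup[d]$.
\item[(b)] $\bigl\|U_d-\sum_{S\subset[d]}T_S^a\otimes T_{S^c}^b\bigr\|\le K_dN^{-1/4}$.
\end{itemize}
\end{proposition}

We first deduce the theorem. Put $\mu_d=\ip{T_d}{\Theta^{\otimes d}T_d}/d!$. By (W4),
\[
\Var(r_s)=\sum_{d\ge0}\Delta_d,\qquad\text{where}\qquad \Delta_d=\frac1{d!}\ip{U_d}{\Theta^{\otimes d}U_d}-\sum_{j=0}^d\mu_j\mu_{d-j}.
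\]
Since $\sum_d\|T_d\|^2/d!=\sum_d\|U_d\|^2/d!=1$, we have $\sum_{d\ge D}|\Delta_d|\le2\|\Theta\|_{\rm op}^D$ for every $D$.

For the terms of low degree, let $\tilde T$ denote $T$ with $\Theta$ applied to each entry slot. Part~(b) gives
\[
\Bigl|\ip{U_d}{\Theta^{\otimes d}U_d}-\sum_{S,S'\subset[d]}\ip{T^a_S\otimes T^b_{S^c}}{\tilde T^a_{S'}\otimes\tilde T^b_{S'^c}}\Bigr|\le K_dN^{-1/4}.
\]
The terms with $S=S'$ sum to $d!\sum_j\mu_j\mu_{d-j}$. Any other term is the inner product of two tensors on the slots $S\triangle S'$. The first is the contraction of $T^a_S$ with $\tilde T^a_{S'}$ along $\{a\}\cup(S\cap S')$. The second is the contraction of $T^b_{S^c}$ with $\tilde T^b_{S'^c}$ along $\{b\}\cup(S^c\cap S'^c)$. Both have norm at most $K_d$. If $S\not\subset S'$, the first has norm at most $K_dN^{-1/4}$, by part~(a) and~\eqref{eq:contract}. Otherwise $S^c\not\subset S'^c$, and the same bound holds for the second. Hence $|\Delta_d|\le K_dN^{-1/4}$.

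Take $D=\lceil c\log N/\log\log N\rceil$, with $c$ so small that $\sum_{d<D}K_d=O(N^{1/8})$. The theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:fact}}
\paragraph{Shapes} Consider a set of at most $d+2$ slots. A \emph{labeling} assigns an index to each slot. An entry slot has a coordinate in every mode, and a root slot has a single coordinate, in mode $s$. Two slots \emph{touch} if they have the same coordinate in some mode.

A \emph{shape} $\tau$ is an orbit of labelings under $\mathfrak G$. It is determined by the pattern of equalities in each mode, so there are at most $(d+2)^{p(d+2)}$ shapes. Touching defines a graph on the slots that depends only on the shape, and the words \emph{connected} and \emph{component} refer to this graph. The tensors $f_\tau=\boldsymbol 1_\tau/\sqrt{|\tau|}$ form an orthonormal basis of the $\mathfrak G$-invariant tensors. Both $T_d$ and $U_d$ are invariant.

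\begin{lemma}\label{lem:shape}
Let $\tau$ be a shape and let $B$ be a nonempty proper subset of its slots.
\begin{itemize}
\item[(i)] If a slot in $B$ touches a slot outside $B$, then $\|f_\tau\|_B\le N^{-1/2}$.
\item[(ii)] If not, then $\|f_\tau-f_{\tau'}\otimes f_{\tau''}\|\le K_dN^{-1/2}$, where $\tau'$ and $\tau''$ are the restrictions of $\tau$ to $B$ and to its complement.
\item[(iii)] Let $\ell\ne\ell'$ be slots in the same component, and suppose all other slots are entry slots. Let $Q=\W(f_\tau)$ be the random matrix in which only $\ell$ and $\ell'$ are free. Then $\E\|Q\|_{\rm op}^4\le K_d/N$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Group the rows and the columns by the value of the shared coordinate. The matrix becomes block diagonal with $N$ blocks. By symmetry, each block has squared Frobenius norm $1/N$.

(ii) Draw independent uniform labelings from $\tau'$ and $\tau''$. Together they form a labeling in $\tau$ unless a slot in $B$ touches one outside $B$. Each coordinate is uniform on $[N]$, so this has probability $\zeta\le p(d+2)^2/N$. We have $\ip{f_\tau}{f_{\tau'}\otimes f_{\tau''}}=\sqrt{1-\zeta}$, so the squared distance is at most $2\zeta$.

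(iii) Let $\ell$ index the rows of $Q$. By (W2), $Q^TQ$ is a sum of at most $K_d$ terms $\W(f)$. In each term, $f$ is a contraction of two copies of $f_\tau$, and the contracted slots of the first copy include $\ell$ but not $\ell'$. Since $\ell$ and $\ell'$ are in one component, (i) and~\eqref{eq:contract} give $\|f\|\le N^{-1/2}$. By (W1), $\E\|Q\|_{\rm op}^4\le\E\|Q^TQ\|^2\le K_d/N$.
\end{proof}

For a shape $\tau$ with at most two roots, define a real random variable $\xi_\tau$ by integrating all entry slots of $f_\tau$ and contracting each root with $u$. Then $\E\xi_\tau^2\le K_d$ by (W1). If $\tau$ has $j$ entry slots, then $\E\xi_\tau$ equals $\ip{T_j}{f_\tau}$ when there is one root and $\ip{U_j}{f_\tau}$ when there are two. It is zero when there is no root and $j\ge1$.

\paragraph{Connected Shapes Concentrate} Suppose $\tau$ is connected and $a$ is its only root. Then $\xi_\tau=\Psi(\A,\I^*)$ for the invariant polynomial $\Psi(\A,\I)=\ip{u_s(\I)}{\W(f_\tau)}$. By (W3), $\nabla_{\A}\Psi=\sum_\ell Q_\ell^Tu_s(\I)$, where $\ell$ runs over the entry slots and $Q_\ell$ is the matrix with $a$ and $\ell$ free. Lemmas~\ref{lem:sym} and~\ref{lem:shape}(iii) yield
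\begin{equation}\label{eq:conn}
\Var(\xi_\tau)\le\E\Bigl(\sum_\ell\|Q_\ell\|_{\rm op}\Bigr)^2\le K_dN^{-1/2}.
\end{equation}

\paragraph{Splitting Off the Component of a Root} Suppose $\tau$ is disconnected and the component $B$ of $a$ contains no other root. Let $\tau',\tau''$ be as in Lemma~\ref{lem:shape}(ii), and expand $\W(f_{\tau'})\otimes\W(f_{\tau''})$ by (W2). A nonempty matching contracts a nonempty subset of $B$ that omits $a$. Since $\tau'$ is connected, Lemma~\ref{lem:shape}(i) and~\eqref{eq:contract} show that the contracted tensor has norm at most $N^{-1/2}$. The empty matching is handled by Lemma~\ref{lem:shape}(ii). Since $\|u\|=1$, (W1) gives $\E|\xi_\tau-\xi_{\tau'}\xi_{\tau''}|\le K_dN^{-1/2}$. Applying~\eqref{eq:conn} to $\tau'$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:split}
\bigl|\E\xi_\tau-\E\xi_{\tau'}\,\E\xi_{\tau''}\bigr|\le K_dN^{-1/4}.
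\end{equation}

\paragraph{Part (a)} Let $\bar T_d$ be the sum of $\ip{T_d}{f_\tau}f_\tau$ over the connected shapes on $\{a\}\cup[d]$. If $\tau$ is disconnected, then $\tau''$ has no root, so $|\ip{T_d}{f_\tau}|\le K_dN^{-1/4}$ by~\eqref{eq:split}. Summing over shapes gives
\begin{equation}\label{eq:Tbar}
\|T_d-\bar T_d\|\le K_dN^{-1/4}.
\end{equation}
Lemma~\ref{lem:shape}(i) gives $\|\bar T_d\|_B\le K_dN^{-1/2}$ for every nonempty proper $B$. This proves (a).

\paragraph{Part (b)} By~\eqref{eq:Tbar}, we may replace $T$ by $\bar T$. The difference to be bounded is invariant, so it suffices to bound its inner product with each $f_\tau$. Let $B$ be the component of $a$ in $\tau$.

Suppose first that $b\in B$. Lemma~\ref{lem:shape}(iii) gives $|\ip{U_d}{f_\tau}|\le\E\|\W(f_\tau)\|_{\rm op}\le K_dN^{-1/4}$. For every $S$, Lemma~\ref{lem:shape}(i) gives
\[
|\ip{\bar T_S^a\otimes\bar T_{S^c}^b}{f_\tau}|\le K_d\|f_\tau\|_{\{a\}\cup S}\le K_dN^{-1/2}.
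\]

Suppose next that $b\notin B$. The tensor $\bar T_S^a\otimes\bar T^b_{S^c}$ vanishes on $\tau$ unless the restrictions of $\tau$ to $\{a\}\cup S$ and to $\{b\}\cup S^c$ are both connected. This forces $\{a\}\cup S=B$. For that $S$, Lemma~\ref{lem:shape}(ii) and~\eqref{eq:Tbar} show that $\ip{\bar T_S^a\otimes\bar T_{S^c}^b}{f_\tau}$ is within $K_dN^{-1/4}$ of $\E\xi_{\tau'}\,\E\xi_{\tau''}$. By~\eqref{eq:split}, so is $\ip{U_d}{f_\tau}=\E\xi_\tau$. This proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:profile}}\label{sec:profile}
Fix a $1$-Lipschitz function $\phi:\R\to[-1,1]$, and define
\[
L(\A,\I)=\frac1N\sum_{i\in I_1}\phi(x_i^1),\qquad m_N=\E L(\A,\I^*),\qquad
G_N(\epsilon)=\E\max_{\I\in\F}\Bigl(\frac{\Phi_\I}{\sqrt N}+\epsilon L(\A,\I)\Bigr).
\]
The function $L$ is invariant. It is $N^{-1/2}$-Lipschitz in $\A$, because $\A\mapsto x^1$ is a linear map of norm at most one. We show that $G_N$ converges, deduce that $m_N$ converges, and then construct $\pi$.

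\paragraph{Convergence of the Perturbed Ground State} We use the following special case of~\cite[Theorem~2.4]{BCHIM}.

\begin{theorem}[Boursier, Chen, Ho, Issa and Mourrat]\label{thm:BCHIM}
Partition $[n]$ into a fixed number of species whose proportions converge to positive limits. For $\sigma,\sigma'\in[-1,1]^n$, let $R(\sigma,\sigma')$ be the vector of the sums $\frac1n\sum_i\sigma_i\sigma_i'$ over each species. Let $H_n$ be a centered Gaussian field with covariance $n\Xi(R(\sigma,\sigma'))$, where $\Xi$ is a polynomial with nonnegative coefficients and $\Xi(0)=0$. Let $\Sigma_n$ be the set of configurations with a prescribed empirical measure in each species, and suppose that these measures converge weakly. Then for every $\beta>0$,
\[
\frac1n\,\E\log\Bigl(\frac1{|\Sigma_n|}\sum_{\sigma\in\Sigma_n}e^{\beta H_n(\sigma)}\Bigr)
\]
converges. The limit is given by a variational formula depending only on $\beta$, $\Xi$, the limiting proportions and the limiting measures.
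\end{theorem}

The free energy in~\cite{BCHIM} includes a self-overlap correction. That correction is constant on $\Sigma_n$ and converges, so we have omitted it. If the spins take only two values, the displayed quantity divided by $\beta$ is within $\beta^{-1}\log2$ of $\frac1n\E\max_{\Sigma_n}H_n$. Hence the latter converges too.

\begin{lemma}\label{lem:limit}
For each $\epsilon$, $G_N(\epsilon)$ converges to a limit $G_\phi(\epsilon)$ that depends only on $p,\alpha,\phi,\epsilon$.
\end{lemma}
\begin{proof}
Use the decomposition $\Phi_\I=\sum_S\Phi^S_\I$. The term $S=\varnothing$ contributes nothing to $G_N$. In terms of the spins $\sigma^s=\boldsymbol 1_{I_s}-\alpha_N\boldsymbol 1$, equation~\eqref{eq:PS} shows that $H=\sqrt N\sum_{|S|\ge2}\Phi^S$ has covariance
\[
N\sum_{|S|\ge2}\alpha_N^{p-2|S|}\prod_{s\in S}\frac{\ip{\sigma^s}{\sigma'^s}}N.
\]
Since $\E\max_\I|\Phi_\I^S|=O(\sqrt N)$, replacing each coefficient $\alpha_N^{p-2|S|}$ by $\alpha^{p-2|S|}$ changes $G_N$ by $o(1)$.

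The field $H$ is independent of $\x$ and has a $\mathfrak G$-invariant law. We may therefore sort each vector $x^s$ in increasing order. Cut $[N]$ into $q$ consecutive blocks of size $N/q+O(1)$, and replace each $x_i^s$ in block $j$ by the $(j-\frac12)/q$ quantile of $Z$. The empirical law of $x^s$ converges to $\cN(0,1)$ in expected $1$-Wasserstein distance. So this replacement changes $G_N$ by an amount that vanishes as $N\to\infty$ and then $q\to\infty$. It remains to prove convergence for fixed $q$.

Regard the pairs (mode, block) as $pq$ species, with $n=pN$. Let $y_{s,j}$ be the fraction of block $j$ that lies in $I_s$. The vector $y$ determines the empirical measure of the spins in each species, as well as all terms of the objective other than $H$. There are polynomially many admissible $y$. By Gaussian concentration, the maximum over $y$ can be moved outside the expectation at a cost of $O(\sqrt{\log N/N})$.

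The set of admissible $y$ converges in Hausdorff distance to the polytope
\[
\Bigl\{y\in[0,1]^{p\times q}:\ \sum_jy_{s,j}=q\alpha\text{ for all }s\Bigr\}.
\]
By Theorem~\ref{thm:BCHIM}, along any sequence of admissible vectors converging to $y$, the expected constrained maximum converges to a number $\mathcal E(y)$. The same holds along subsequences, since they can be completed to full sequences. Approximating each point of the polytope shows that the limit inferior of the maximum over $y$ is at least $\sup\mathcal E$. Taking convergent subsequences of maximizers shows that the limit superior is at most $\sup\mathcal E$.
\end{proof}

\paragraph{Stability of Near Ground States} The next lemma lets us differentiate the limit at $\epsilon=0$.

\begin{lemma}\label{lem:stable}
For every $\delta>0$ there is $\eta>0$ such that, with probability $1-o(1)$, every $\I$ with $\Phi_\I\ge Y-\eta^2\sqrt N$ satisfies $L(\A,\I)\le m_N+2\delta$.
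\end{lemma}
\begin{proof}
Let $\eta\le\min(\delta/3,1/4)$, and suppose that $\I$ violates the conclusion. Put $z=\eta\sqrt N\,v(\I)$ and $\I'=\I^*(\A+z)$. Optimality of $\I'$ gives
\[
\eta\sqrt N\bigl(1-\ip{v(\I)}{v(\I')}\bigr)\le\Phi_{\I'}-\Phi_\I\le\eta^2\sqrt N.
\]
Hence $|I_s\triangle I_s'|\le2\eta N$ for every $s$, and $L(\A+z,\I')\ge L(\A,\I)-3\eta>m_N+\delta$. Thus $\A+z$ lies in the set
\[
\mathcal B_\I=\bigl\{\boldsymbol B:\ |I_s\triangle I_s^*(\boldsymbol B)|\le2\eta N\text{ for all }s,\ \ L(\boldsymbol B,\I^*(\boldsymbol B))>m_N+\delta\bigr\}.
\]
At most $e^{pNh(2\eta)}$ tuples are this close to $\I$. So Lemma~\ref{lem:sym} gives
\[
\P[\A\in\mathcal B_\I]\le|\F|^{-1}e^{pNh(2\eta)-N\delta^2/2}.
\]
By H\"older's inequality with exponents $1/(1-\eta)$ and $1/\eta$,
\[
\P[\A+z\in\mathcal B_\I]=\E\bigl[\boldsymbol 1_{\mathcal B_\I}(\A)\,e^{\ip z\A-\|z\|^2/2}\bigr]\le\P[\A\in\mathcal B_\I]^{1-\eta}e^{\eta N/2}.
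\]
Sum over $\I$ and use $|\F|\le2^{pN}$. The probability of a violation is at most
\[
\exp\Bigl(N\bigl[\eta p\log2+\eta/2+(1-\eta)\bigl(ph(2\eta)-\delta^2/2\bigr)\bigr]\Bigr),
\]
which tends to zero if $\eta$ is small enough.
\end{proof}

Let $0<\epsilon\le\eta^2/2$. Since $|L|\le1$, the maximizer in $G_N(\epsilon)$ satisfies the hypothesis of Lemma~\ref{lem:stable}. Using this for the upper bound, and $\I^*$ as a competitor for the lower bound, we get
\[
m_N\le\frac{G_N(\epsilon)-G_N(0)}\epsilon\le m_N+2\delta+o(1).
\]
The middle term converges by Lemma~\ref{lem:limit}, and $\delta$ is arbitrary. So $m_N$ converges to the right derivative $G'_\phi(0+)$. By Lemma~\ref{lem:sym}, $L(\A,\I^*)$ converges to the same number in $L^2$.

By scaling, $\lim m_N$ defines a linear functional of all bounded Lipschitz $\phi$. For $\phi\ge0$, its value lies between $0$ and $\E\phi(Z)$. It therefore extends to $L^1$ of the Gaussian measure, and there is a measurable $\pi:\R\to[0,1]$ with
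\begin{equation}\label{eq:derivative}
\E[\pi(Z)\phi(Z)]=G_\phi'(0+)\qquad\text{for all bounded Lipschitz }\phi.
\end{equation}
The choice $\phi=1$ gives $\E\pi(Z)=\alpha$.

\paragraph{From Weak to Strong Convergence} Write $\pi_i=\P[i\in I_1^*\mid\x]$ and $x_i=x_i^1$. Swapping $x_i$ and $x_j$ leaves $\E[Y\mid\x]$ unchanged, because $(\Id-P)\A$ has an invariant law. After the swap, the old maximizer is still a competitor. By~\eqref{eq:PS}, its expected value has changed by a positive multiple of $-(\pi_i-\pi_j)(x_i-x_j)$. Hence $(\pi_i-\pi_j)(x_i-x_j)\ge0$. So $\pi_i=\pi^{(N)}(x_i)$ for a random nondecreasing function $\pi^{(N)}:\R\to[0,1]$.

Let $\nu_N$ be the empirical law of the $x_i$, and let $\nu=\cN(0,1)$. Taking conditional expectations in the convergence of $L(\A,\I^*)$ shows that $\pi^{(N)}\nu_N\to\pi\nu$ weakly in probability. Also $\nu_N\to\nu$ weakly in probability. Realize all $N$ on one probability space. Every subsequence has a further subsequence along which both limits hold almost surely. Fix an outcome for which they hold.

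On an auxiliary space, choose $Z_N\sim\nu_N$ with $Z_N\to Z$ almost surely. By Helly's theorem, any subsequence of $\pi^{(N)}$ has a further subsequence converging pointwise to a nondecreasing function $\tilde\pi$. Almost surely $\tilde\pi$ is continuous at $Z$, and then monotonicity gives $\pi^{(N)}(Z_N)\to\tilde\pi(Z)$. Thus $\tilde\pi=\pi$ almost everywhere. We may therefore take $\pi$ nondecreasing, and then $\pi(Z_N)\to\pi(Z)$ almost surely as well. It follows that $\int|\pi^{(N)}-\pi|\,d\nu_N\to0$. Hence this integral tends to zero in probability along the whole sequence, and bounded convergence completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:largep}}
The lower bounds follow from Theorem~\ref{thm:main}. For the upper bounds, write $h_0=h(\alpha_N)$ and
\[
\Lambda(r)=h_0-\alpha_Nh(r)-(1-\alpha_N)\,h\Bigl(\frac{\alpha_N(1-r)}{1-\alpha_N}\Bigr)
\]
on the interval of feasible overlaps. The number of pairs $(\I,\I')$ with overlaps $r_1,\dots,r_p$ is at most $\exp(N[2ph_0-\sum_s\Lambda(r_s)])$. We have $\Lambda(\alpha_N)=\Lambda'(\alpha_N)=0$ and $\Lambda''\ge4\alpha_N$. Thus $\Lambda$ is convex, and
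\[
\Lambda(r)\ge2\alpha_N(r-\alpha_N)^2,\qquad h_0-\Lambda(1-\delta)\le C\delta\log(e/\delta),
\]
where the second bound uses $h(y)\le y\log(e/y)$. In this section $N$ is large, and $C,c>0$ depend only on $\alpha$ and may change between occurrences.

\paragraph{An Elementary Estimate} We claim that for large $p$,
\begin{equation}\label{eq:elem}
\frac{2h_0r^p}{1+r^p}-\Lambda(r)\le e^{-cp}\qquad\text{for all feasible }r.
\end{equation}
Let $r=1-\delta$. Fix $\delta_0>0$ such that $C\delta\log(e/\delta)\le h_0/3$ on $(0,\delta_0]$. If $\delta\ge\delta_0$, the left side is at most $2h_0(1-\delta_0)^p$. If $\delta<\delta_0$, we use $2r^p/(1+r^p)\le1-\tanh(p\delta/2)$ to bound the left side by
\[
C\delta\log(e/\delta)-\tfrac13h_0\min(p\delta,1).
\]
This is positive only if $\delta\le e^{1-h_0p/(3C)}$, and in that case it is exponentially small in $p$.

\paragraph{The Constant $\rho$} As in~\cite{HK}, we combine the second moment method with Frieze's concentration argument~\cite{Fri}. Let $\bar E=\sqrt{2\log|\F|}$, so that $\bar E^2=2ph_0N+o(N)$. Let $\mathcal Z$ count the $\I$ with $\Phi_\I\ge\bar E$. Then $\E\mathcal Z=e^{o(N)}$.

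Two of the $\Phi_\I$ with correlation $\lambda=\prod_sr_s$ both exceed $\bar E$ with probability at most $e^{-\bar E^2/(1+\lambda)}$, as one sees by considering their sum. If $\bar r$ is the mean of the $r_s$, then $\lambda\le\bar r^p$ and $\sum_s\Lambda(r_s)\ge p\Lambda(\bar r)$. So~\eqref{eq:elem} gives $\E\mathcal Z^2\le\exp(pNe^{-cp}+o(N))$. The second moment inequality and Gaussian concentration yield
\[
\exp\bigl(-pNe^{-cp}-o(N)\bigr)\le\P[Y\ge\bar E]\le\exp\bigl(-(\bar E-\E Y)^2/2\bigr).
\]
Therefore $h(\alpha)(1-\rho)^2\le e^{-cp}$.

\paragraph{The Constant $V$} Fix $t\in[0,1)$, and put $r(t)=\alpha w(t)$. For a $t$-correlated pair, with probability $1-o(1)$ the two maximizers have overlaps $r(t)+o(1)$ and values $(\rho+o(1))\bar E$. A union bound over pairs with these overlaps, applied to the sum of the two values, shows that
\[
2h_0-\Lambda(r(t))-\frac{2h_0\rho^2}{1+t\,r(t)^p}\ge-o(1).
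\]
It follows that
\[
\alpha\,(r(t)-\alpha)^2\le h(\alpha)\bigl(1-\rho^2+r(t)^p\bigr).
\]
For large $p$, this inequality excludes the value $r(t)=(1+\alpha)/2$. Since $r$ is continuous and $r(0)=\alpha$, we get $r(t)<(1+\alpha)/2$ on $[0,1)$. The same inequality then gives $w(t)\le1+e^{-cp}$ on $[0,1)$. By~\eqref{eq:V}, $V\le(1+e^{-cp})^p$, and the theorem follows after decreasing $c$. \qed

\subsection{Proof of Corollary~\ref{cor:univ}}
Let $\A$ be Gaussian and let $\boldsymbol B$ have the given entry distribution. Put $\beta=N^{9/8}$ and $F=\beta^{-1}\log\sum_\I e^{\beta\Phi_\I}$. For every input tensor, $0\le F-Y\le pN^{-1/8}$. The $j$th derivative of $F$ in a single entry is $O(\beta^{j-1}k^{-jp/2})$ for $j=1,2,3$.

Let $\chi$ have bounded derivatives of orders one to three, and let $\mu=\E Y(\A)$. We use Lindeberg's method: replace the entries one at a time and expand to second order. This gives
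\[
\bigl|\E\chi(F(\boldsymbol B)-\mu)-\E\chi(F(\A)-\mu)\bigr|=O\bigl(N^p\beta^2k^{-3p/2}\bigr)=O\bigl(N^{9/4-p/2}\bigr),
\]
which tends to zero for $p\ge5$. The difference also tends to zero with $Y$ in place of $F$. Taking $\chi(y)=y$ shows that $\E Y(\boldsymbol B)-\mu\to0$. Taking bounded $\chi$ transfers the limit law of Theorem~\ref{thm:main} to $\boldsymbol B$. \qed

\end{document}
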